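# Placing controllable loads in lossy transport networks: a constant-factor approximation under arbitrary correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where to install $k$ controllable loads in a network with quadratic transport losses, stochastic injections, and no capacity limits on lines or devices. For every connected weighted network, every covariance matrix and every $k$, we compute in deterministic polynomial time a placement of at most $k$ loads whose expected loss is within an absolute constant factor of the optimum. The constant, 9000, is not optimized. The guarantee covers both static load sharing and real-time control, although correlations destroy the supermodularity of the loss. Unless P = NP, the problem has no approximation scheme. For $k>r$, a second algorithm places $k+3$ loads and comes within a factor $k/(k-r)$ of the best placement of $r$ loads. As a by-product, best subset selection has a constant-factor approximation for all targets whenever the Gram matrix is the inverse of a symmetric M-matrix.

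## 1 Introduction

Power grids, like many transport networks, dissipate part of what they carry. Physical laws fix the flows once the injections are given. An operator who wants to reduce losses must therefore act at the nodes, through batteries, flexible demand or reserve generation. We call all of these *controllable loads*. Only some nodes can be equipped, whereas the injections may fluctuate everywhere. Since they are driven by the weather and by common patterns of demand, they also fluctuate together.

Zocca and Zwart [23] introduced a tractable model of this situation. They found the optimal static load-sharing factors for a *given* set of controllable nodes. They also computed the loss of $k$ equally sharing loads, *averaged* over all placements. Their results show that the loss depends strongly on how the locations relate to the covariance of the fluctuations. This leaves the design question that we address here: given the network, the covariance and a budget of $k$ loads, where should the loads go?

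Correlations change the nature of this question. Opposite fluctuations at two nodes may cancel, so that a load at one of them is useless until the other is equipped too. Returns are then no longer diminishing. Moreover, the placement that would be optimal for independent fluctuations with the same variances can be worse than the true optimum by any factor, already on four nodes.

Our main result, Theorem 2, is that the problem nevertheless has a constant-factor approximation that respects the budget exactly. The factor does not depend on the size or topology of the network, on the line weights, on the covariance, or on $k$. To our knowledge, no bounded ratio was known for arbitrary covariances. The constant is too large to serve as a practical guarantee, but a few extra loads give moderate ones: by Theorem 8, about 10% more loads give a factor 11, and about twice as many give a factor 2.

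The proof rests on an entrywise inequality. The probability that a random walk enters a set at a given node is at most the probability that it visits that node at all. Through the Perron–Frobenius theorem, this becomes an inequality between quadratic forms, which holds for all covariances at once. We use it to certify a rounding procedure in which nodes enter and leave according to the share of a fractional placement that they attract.

The closest earlier work concerns uncorrelated fluctuations under real-time control. That problem is known as leader selection [7], group current-flow closeness [17], or subset selection for Gaussian free fields [19]. It is NP-hard and its objective is supermodular; see also [3, 8]. Greedy selection therefore approximates the *reduction* of the loss. (In [19] the guarantee is phrased for the remaining error, but the greedy theorem invoked there bounds the reduction.) In the same setting, bounds in terms of eigenvalues are available when extra nodes are allowed [12, 15]. These arguments do not cover general covariances.

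Our problem is also an instance of sparse approximation. For general dictionaries, it is NP-hard to decide whether the optimal error is zero [21], and enlarging the budget by a constant factor does not help under standard assumptions [13]. The guarantees for greedy selection in [10] depend on the submodularity ratio or on sparse eigenvalues. In the power systems literature, loss-minimizing storage placement has been analyzed for divisible capacity on radial networks [22].

We borrow several algorithmic ideas. Consolidating a fractional solution to weights of at least $1/2$ and then thinning it is the plan of the $k$-median algorithm of Charikar, Guha, Tardos and Shmoys [5]. A forward pass followed by a reverse pass appears in Chvátal and Lovász [6], and our entry rule resembles the stability condition for committees in [16]. The outer loop is the round-or-cut method [2, 4].

Section 2 describes the model. Section 3 contains the main theorem and the algorithm, and Section 4 the trade-off with extra loads. Extensions and examples follow in Sections 5 and 6, and Section 7 concludes. The main proofs are in the appendices.

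## 2 Model description

The network is a connected undirected graph on a set $V$ of $n\ge2$ nodes, with positive edge weights and weighted Laplacian $L$. A profile $p\in\mathbb R^V$ is *balanced* if $\mathbf 1^\top p=0$. Its loss is then
$$\mathcal H=\tfrac12\,p^\top L^+p ,$$
where $L^+$ is the pseudoinverse of $L$. Up to scaling, this is the power loss in the DC approximation used in [23].

We write $A[S]$ for a principal submatrix of $A$, and $\mathbf 1_T$ for the indicator vector of a set $T$. The symbol $\preceq$ denotes the positive semidefinite order, while $\le$ between vectors or matrices is entrywise.

### 2.1 Static and real-time control

The injections are $p=\mu+\omega$. Here $\mu$ is balanced, and $\omega$ has mean zero and covariance matrix $\Sigma$. Nothing else is assumed about the law of $\omega$.

A *placement* is a nonempty set $B\subseteq V$. Its loads absorb a vector $u$ supported on $B$ with $\mathbf 1^\top u=\mathbf 1^\top p$, and the network carries $p-u$. We consider both kinds of control studied in [23].

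* Under **static control**, $u=(\mathbf 1^\top\omega)\,\alpha$ for a fixed vector $\alpha$ supported on $B$ with $\mathbf 1^\top\alpha=1$. Negative entries are allowed. In this case we assume $\sigma^2:=\mathbf 1^\top\Sigma\mathbf 1>0$.
* Under **real-time control**, $u$ may be any function of $\omega$.

**Model discussion.** As in the basic model of [23], there are no limits on line flows or on the power of a device, and all devices cost the same. In algorithmic statements the data are rational, and running times are polynomial in their binary length.

### 2.2 Expected loss of a placement

Let $K_B$ be the inverse of $L[V\setminus B]$, padded with zeros to an $n\times n$ matrix. For a positive semidefinite matrix $M$, define
$$F(B):=\operatorname{tr}(MK_B),\qquad F_k^*:=\min_{|B|=k}F(B).$$
The function $F$ is nonincreasing in $B$. It describes both kinds of control.

**Proposition 1 (Loss under optimal operation).** *Under real-time control, the minimal expected loss of $B$ is $F(B)$ with $M=\frac12(\mu\mu^\top+\Sigma)$.*

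*Under static control, it is $c_0+F(B)$ with $M=\frac12\sigma^2\bar\alpha\bar\alpha^\top$, where $\bar\alpha=\Sigma\mathbf 1/\sigma^2$. The constant $c_0\ge0$ is the minimal static loss when all nodes are controllable.*

The vector $\bar\alpha$ is the optimal control found in [23] for $B=V$, and it can have entries of both signs. Since $c_0\ge0$, a multiplicative guarantee for $F$ is also one for the total loss.

## 3 Optimal placement

**Theorem 2 (Placement with an exact budget).** *There is a deterministic polynomial-time algorithm with the following property. Given a connected weighted network, a positive semidefinite matrix $M$ and an integer $1\le k\le n$, it returns a placement $B$ with*
$$|B|\le k\qquad\text{and}\qquad F(B)\le 9000\,F_k^* .$$

A constant factor is the best type of guarantee that one can expect.

**Proposition 3 (No approximation scheme).** *There is an $\varepsilon>0$ such that, unless P = NP, no polynomial-time algorithm approximates the optimal expected loss within a factor $1+\varepsilon$ using at most $k$ loads. This holds for either kind of control, already on cubic graphs with unit weights, $\mu=0$ and $\Sigma=\mathbf 1\mathbf 1^\top$.*

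### 3.1 Rounding a fractional placement

Let $\mathcal Y_k=\{y\in[0,1]^V:\mathbf 1^\top y=k\}$. We call an affine function $\ell$ on $\mathbb R^V$ a *certificate* if $\ell(\mathbf 1_T)\le F(T)$ for every placement $T$. Theorem 2 follows from the next statement by the ellipsoid method.

**Theorem 4 (Rounding).** *Given a rational $y\in\mathcal Y_k$, one can compute in polynomial time a placement $B$ with $|B|\le k$ and a certificate $\ell$ such that $F(B)\le9000\,\ell(y)$.*

To describe the procedure, consider the random walk that moves along edges with probabilities proportional to their weights. For a placement $U$ and any node $v$, let $h_v^U(t)$ be the probability that the walk started at $t$ reaches $v$ before $U\setminus\{v\}$. The *share* of $v$ is
$$s^U(v):=y^\top h_v^U .$$
If the mass $y$ walks until it meets a load, this is the amount that $v$ collects, or would collect if it were added to $U$. Shares can only decrease when $U$ grows, and $\sum_{v\in U}s^U(v)=k$.

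The *Kron reduction* of the network onto $U$ is the matrix
$$L^U(u,v):=(h_u^U)^\top Lh_v^U,\qquad u,v\in U.$$
It is the Laplacian of a connected weighted graph on $U$ [11]. For $|U|\ge2$ and $v\in U$, the *removal cost* of $v$ is $\delta^U(v):=F(U\setminus\{v\})-F(U)$.

The procedure has three steps.

1. **Entry.** Choose any node $v_1$. Given $U_j=\{v_1,\dots,v_j\}$, call $u\notin U_j$ *eligible* if $s^{U_j}(u)>8/9$. If there are eligible nodes, let $v_{j+1}$ be one that maximizes $(K_{U_j}y)(u)$. Otherwise stop and put $U=U_j$.

2. **Pruning.** Inspect the nodes of $U$ in reverse order of entry. Remove a node if its share in the current set is less than $1/2$. Let $W$ be the set that remains. It is nonempty, because a lone node has share $k$.

3. **Meeting the budget.** If $|W|\le k$, return $W$. Otherwise put $m=|W|-k$, and let $Z$ consist of the $2m$ nodes of $W$ with the smallest removal costs $\delta^W$. Split $Z$ into two classes, one node at a time, assigning each node to the class to which it currently has the smaller total weight in $L^W$. Remove from $W$ any $m$ nodes of the larger class, and return the result.

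We show in Appendix C that $|W|\ge2m$, so Step 3 is well defined.

### 3.2 Three estimates

The first estimate bounds the gain from *any* set of new loads by an additive function of that set. It replaces supermodularity. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries, and its inverse is entrywise nonnegative. Matrices indexed by a subset of $V$ are padded with zeros when multiplied by $M$.

**Lemma 5 (Adding loads).** *Let $A$ be a Stieltjes matrix indexed by $S\subseteq V$, and let $\Gamma=A^{-1}$. For $T\subseteq S$, let $\Gamma_T$ be the padded inverse of $A[S\setminus T]$. Let $y\ge0$, and suppose that the matrix*
$$J(u,t):=y_t\,\frac{\Gamma(u,t)}{\Gamma(t,t)},\qquad u,t\in S,$$
*has spectral radius at most $\theta$. Then one can compute in polynomial time a vector $a\in\mathbb R_+^S$ such that*
$$\sum_{t\in S}a_ty_t\le\theta\operatorname{tr}(M\Gamma)\qquad\text{and}\qquad \operatorname{tr}(M\Gamma_T)\ge\operatorname{tr}(M\Gamma)-\sum_{t\in T}a_t\quad\text{for all }T\subseteq S .$$

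The second estimate says that nodes which attract little of a good placement are cheap to remove individually.

**Lemma 6 (Removing loads).** *For all placements $U$ and $T$ with $|U|\ge2$,*
$$\sum_{v\in U}\bigl(1-\mathbf 1_T^\top h_v^U\bigr)_+\,\delta^U(v)\le\Bigl(\sqrt{F(U)}+\sqrt{2F(T)}\Bigr)^2 .$$

In general, removing many nodes can cost far more than the sum of their removal costs. The order of entry in Step 1 is chosen to prevent this.

**Lemma 7 (Pruning).** *The sets $U$ and $W$ of Steps 1 and 2 satisfy*
$$F(W)\le F(U)+25\sum_{v\in U\setminus W}\delta^U(v).$$

## 4 Scaling with additional loads

In [23], the average loss of $k$ equally sharing loads has the form $C_1+C_2/k$. A law of similar shape governs how closely an efficiently computable placement can approach an optimal one with a smaller budget.

**Theorem 8 (Trade-off between loads and accuracy).** *Given a connected weighted network, a positive semidefinite matrix $M$ and integers $1\le r<k\le n$, one can compute in deterministic polynomial time a placement $B$ with*
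$$|B|\le k+3\qquad\text{and}\qquad F(B)\le\Bigl(1+\frac{r}{k-r}\Bigr)F_r^* .$$

For diagonal $M$, a bound of this form follows from the volume sampling theorem of Guruswami and Sinop [15], which compares with the best approximation of rank $r$. That comparison is not available in general. Under static control, for instance, $M$ has rank one, so the low-rank benchmark vanishes while $F_r^*$ need not. Our proof applies volume sampling after a node-by-node reweighting, and uses Lemma 5 in place of the low-rank benchmark.

## 5 Extensions

### 5.1 Restricted sites and usage costs

**Corollary 9.** *Theorem 2 holds, with the same constant, in each of the following variants:*

*(i) only the nodes of a given set $Y$ may be selected;*

*(ii) the placement must contain a given nonempty set $B_0$ with $|B_0|\le k$;*

*(iii) the response $u_v$ incurs an additional cost $\xi_vu_v^2$, where $\xi_v>0$.*

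*Proof.* (i) Let $H$ have the columns $h_v^Y$, $v\in Y$. By identity (1) below, for $B\subseteq Y$ the quantity $F(B)-F(Y)$ is the objective of the network $L^Y$ with matrix $H^\top MH$.

(ii) Add a number $\Lambda>9000\,F(B_0)\max_vL(v,v)$ to the diagonal entries of $M$ on $B_0$. This does not change the loss of supersets of $B_0$. Since $K_B(v,v)\ge1/L(v,v)$ for $v\notin B$, the algorithm returns such a superset.

(iii) Attach to each $v$ a new leaf by an edge of weight $1/(2\xi_v)$, and apply (i) with $Y$ the set of new leaves. ∎

Variant (iii) includes the diagonal penalty on load-sharing factors proposed in [23].

### 5.2 Best subset selection

**Corollary 10.** *Let $\Phi$ be a matrix whose Gram matrix $\Phi^\top\Phi$ is the inverse of a Stieltjes matrix, and let $X$ be any matrix with the same number of rows. In polynomial time one can select at most $k$ columns of $\Phi$ on which the least-squares fit of $X$ has squared Frobenius error at most 9000 times that of the best $k$ columns.*

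*Proof.* Put $A=(\Phi^\top\Phi)^{-1}$, and write $X=\Phi C+X_\perp$ with $\Phi^\top X_\perp=0$. In the notation of Lemma 5, the error of a column set $T$ is $\|X_\perp\|_F^2+\operatorname{tr}(CC^\top\Gamma_T)$.

Let $\Omega=\operatorname{diag}(A^{-1}\mathbf 1)$. The Stieltjes matrix $\Omega A\Omega$ has positive row sums. It is therefore the Laplacian of a connected network with one node $o$ deleted. Apply Corollary 9(ii) to this network with $B_0=\{o\}$, budget $k+1$ and $M=\Omega CC^\top\Omega$. ∎

No condition number enters the ratio. The hypothesis holds for the covariance matrix of every nondegenerate Gaussian vector with nonnegative partial correlations.

## 6 Examples

### 6.1 Impact of the covariance structure

Consider real-time control on the path $1-2-3-4$, with edge weights $1,1,b$, where $b>1$, and with $\mu=0$. Let $\omega_1,\omega_2,\omega_3$ be independent with variances $1,4,1$, and let $\omega_4=-\omega_3$. The table compares the true value of $2F$ with its value when all four fluctuations are taken to be independent.

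| $B$ | true covariance | independent, same variances |
|---|---|---|
| $\{1,2\}$ | $1/b$ | $2+1/b$ |
| $\{2,3\}$ | $1+1/b$ | $1+1/b$ |
| $\{2,4\}$ | $1+1/(1+b)$ | $1+1/(1+b)$ |

In both models, every placement that omits node 2 has $2F\ge2$. A planner who ignores the correlation thus selects $\{2,4\}$, whose true loss exceeds the optimum by a factor greater than $b$.

The same example shows that $F$ is not supermodular. Adding node 3 to $\{2\}$ gains nothing, whereas adding it to $\{2,4\}$ strictly reduces the loss.

### 6.2 Failure of greedy placement

Take a star with three leaves and unit weights. Let $\mu=0$, and let the leaves carry one and the same fluctuation of variance 1. The two kinds of control then coincide. A single load gives $2F=3$ at the center and $2F=6$ at a leaf, so greedy placement starts at the center. With $k=3$ it ends with $2F=1$, although $F_3^*=0$.

## 7 Concluding remarks

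In the quadratic loss model without capacity limits, the best placement of controllable loads can be approximated within a universal factor, whatever the correlations between the fluctuations. The optimal factor remains unknown, and the gap between Theorem 2 and Proposition 3 is wide. It would also be useful to have an algorithm that avoids the ellipsoid method, and to incorporate limits on lines and devices, which our arguments do not cover.

## Appendix A. Properties of the expected loss

Write $\mathcal E(\phi,\psi)=\phi^\top L\psi$ and $\mathcal E(\psi)=\mathcal E(\psi,\psi)$. A function $\psi$ is *harmonic off* $U$ if $L\psi=0$ outside $U$. We use three standard facts about a placement $U$; see [11, 18].

**(F1)** If $\psi$ vanishes on $U$, then $(\nu^\top\psi)^2\le(\nu^\top K_U\nu)\,\mathcal E(\psi)$ for every $\nu$, with equality for $\psi=K_U\nu$. In particular, $K_{U'}\preceq K_U$ whenever $U\subseteq U'$.

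**(F2)** If $\psi$ is harmonic off $U$, then $\psi=\sum_{v\in U}\psi(v)h_v^U$, and $\psi$ is $\mathcal E$-orthogonal to every function that vanishes on $U$.

**(F3)** For $v\notin U$, we have $h_v^U=K_U(\cdot,v)/K_U(v,v)$. Hence $(K_Uy)(v)=s^U(v)\,K_U(v,v)$.

Let $D\subsetneq U$, and let $H_D$ have the columns $h_v^U$, $v\in D$. By (F2), the space of functions vanishing on $U\setminus D$ is the $\mathcal E$-orthogonal sum of the range of $H_D$ and the space of functions vanishing on $U$. Therefore
$$K_{U\setminus D}=K_U+H_D\,L^U[D]^{-1}H_D^\top. \tag{1}$$
In particular, $\delta^U(v)=(h_v^U)^\top Mh_v^U/L^U(v,v)$. Writing $\operatorname{diag}$ for the diagonal part of a matrix, we also obtain
$$c\,L^U[D]\succeq\operatorname{diag}L^U[D]\quad\Longrightarrow\quad F(U\setminus D)\le F(U)+c\sum_{v\in D}\delta^U(v). \tag{2}$$

**Proof of Proposition 1.** For any vector $p$, the response $u^*=p-LK_Bp$ is supported on $B$ and has the same sum as $p$. Any other admissible response is $u^*-w$, with $w$ balanced and supported on $B$. Since $w^\top L^+LK_Bp=w^\top K_Bp=0$, its loss is
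$$\tfrac12\,p^\top K_Bp+\tfrac12\,w^\top L^+w .$$
The minimal loss is thus $\frac12p^\top K_Bp$. Taking expectations proves the first claim.

For static control, note that $\omega-(\mathbf 1^\top\omega)\bar\alpha$ is uncorrelated with $\mathbf 1^\top\omega$. Hence the expected loss of $\alpha$ is
$$c_0+\tfrac12\sigma^2(\bar\alpha-\alpha)^\top L^+(\bar\alpha-\alpha),$$
where $c_0$ is the expected loss of $\bar\alpha$. Now apply the first computation with $p=\bar\alpha$. ∎

**Proof of Proposition 3.** We use the reduction from independent sets in [19], with an estimate of the gap. For the stated data, both kinds of control give $M=\frac12\mathbf 1\mathbf 1^\top$, and $c_0=0$. Suppose that $S=V\setminus B$ spans $e(S)$ edges. The first two terms of the Neumann series of $L[S]^{-1}$ give
$$2F(B)\ge |S|/3+2e(S)/9,$$
with equality if $S$ is independent.

Let $a$ be the independence number and $k=n-a$. Then $2F_k^*\le a/3$. A $(1+\varepsilon)$-approximate placement has $|S|\ge a$, and hence $e(S)\le\frac32\varepsilon a$. Deleting one endpoint of each edge leaves an independent set of size at least $(1-\frac32\varepsilon)a$.

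We can try every $k$ on every connected component. For small $\varepsilon$, this contradicts the APX-hardness of maximum independent set in cubic graphs [1]. ∎

## Appendix B. Proofs of Lemmas 5–7

**Proof of Lemma 5.** For $z\in\mathbb R_+^S$, consider the following linear program over symmetric matrices $N$ indexed by $S$:
$$\text{maximize }\operatorname{tr}(MN)\quad\text{subject to}\quad 0\le(NA)(u,t)\le z_t\frac{\Gamma(u,t)}{\Gamma(t,t)}\quad\text{for all }u,t\in S. \tag{3}$$
It is feasible, since $N=0$ is allowed. It is bounded, since $A$ is invertible.

*The matrix $N=\Gamma-\Gamma_T$ is feasible for $z=\mathbf 1_T$.* We use the following minimum principle: if $Af=0$ off $T$ and $f\ge0$ on $T$, then $f\ge0$ everywhere. It holds because $A[S\setminus T]^{-1}\ge0$ and the off-diagonal entries of $A$ are nonpositive.

We have $NA=I-\Gamma_TA$. The columns of this matrix outside $T$ vanish. Its column $h$ at $t\in T$ agrees with $\mathbf 1_{\{t\}}$ on $T$ and satisfies $Ah=0$ off $T$. The minimum principle, applied to $h$ and to $\Gamma(\cdot,t)/\Gamma(t,t)-h$, gives both required inequalities.

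*The value of (3) for $z=y$ is at most $\theta\operatorname{tr}(M\Gamma)$.* A feasible $N$ satisfies $0\le NA\le J$. The spectral radius is monotone on nonnegative matrices, so that of $NA$ is at most $\theta$. Now $NA$ is similar to the symmetric matrix $A^{1/2}NA^{1/2}$. Hence $N\preceq\theta\Gamma$, and the claim follows because $M\succeq0$.

Finally, solve the dual of (3) for $z=y$. Let $\pi(u,t)\ge0$ be the optimal multipliers of the upper constraints, and put
$$a_t=\sum_{u\in S}\pi(u,t)\frac{\Gamma(u,t)}{\Gamma(t,t)} .$$
The dual feasible region does not depend on $z$. So $a^\top z$ is an upper bound on the value of (3) for every $z\ge0$, with equality for $z=y$. The choices $z=y$ and $z=\mathbf 1_T$ give the two assertions. ∎

**Proof of Lemma 6.** Write $h_v=h_v^U$ and $g_v=h_v^{U\cup T}$. Let $c_{uv}\ge0$ be the edge weights of the Kron reduction onto $U\cup T$, and let $d_v=\sum_uc_{uv}>0$ be its degrees. Put $I=U\setminus T$ and $T'=T\setminus U$. The terms with $v\in U\cap T$ vanish, since $h_v(v)=1$.

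For $v\in I$, (F2) gives $h_v=g_v+\sum_{t\in T'}h_v(t)g_t$. As $h_v-g_v$ vanishes on $U$,
$$L^U(v,v)=\mathcal E(h_v,g_v)=d_v-\sum_{t\in T'}c_{tv}h_v(t)\ge d_v\bigl(1-\mathbf 1_T^\top h_v\bigr).$$
The sum in the lemma is therefore at most $\sum_{v\in I}h_v^\top Mh_v/d_v$.

Suppose first that $M=\nu\nu^\top$. Put $a_v=\nu^\top h_v/d_v$. The quantity to be bounded is then $q=\sum_{v\in I}d_va_v^2$. Define
$$\psi=\sum_{v\in I}a_vh_v,\qquad \chi=\sum_{v\in I}a_vg_v,\qquad \zeta=\psi-\chi=\sum_{t\in T'}\psi(t)g_t .$$
The function $\chi$ vanishes on $T$. Moreover $\mathcal E(\chi)\le2q$, because a Laplacian is at most twice its diagonal.

The function $\zeta$ vanishes on $U$, so $\mathcal E(\zeta,\psi)=0$. It also satisfies $\mathcal E(\zeta)\ge\sum_{t\in T',\,v\in I}c_{tv}\psi(t)^2$. By the Cauchy–Schwarz inequality,
$$\mathcal E(\zeta)=-\mathcal E(\zeta,\chi)=\sum_{t\in T',\,v\in I}c_{tv}\,\psi(t)\,a_v\le\sqrt{\mathcal E(\zeta)\,q}.$$
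Thus $\mathcal E(\zeta)\le q$. By (F1),
$$q=\nu^\top\psi=\nu^\top\zeta+\nu^\top\chi\le\sqrt{qF(U)}+\sqrt{2qF(T)} ,$$
which is the claim.

For general $M$, write $M$ as a sum of such rank-one matrices, add the resulting inequalities, and apply Minkowski's inequality. ∎

**Proof of Lemma 7.** Let $D=U\setminus W$, ordered by time of entry. For $v=v_j\in D$, put
$$Y_v=W\cup U_{j-1},\qquad\text{with }U_0=\emptyset .$$
Then $Y_v\cup\{v\}$ is the current set at the moment when Step 2 removes $v$. In particular $s^{Y_v}(v)<1/2$.

Define a matrix $P$ indexed by $D$ as follows: $P(v,u)=h_u^{Y_v}(v)$ if $u$ entered before $v$, and $P(v,u)=0$ otherwise. Its row sum $e_v$ is the probability that the walk started at $v$ enters $Y_v$ at a node of $D$.

*Claim: $e_v\le9/16$ for every $v\in D$.* For $j=1$ we have $e_v=0$. For $j\ge2$, put $X=U_{j-1}$, $\phi=K_Xy$ and $\phi'=K_{Y_v}y$. The node $v$ was eligible when it entered, and it was later removed. Hence (F1) and (F3) give
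$$\phi'(v)<\tfrac12K_{Y_v}(v,v)\le\tfrac12K_X(v,v)<\tfrac12\cdot\tfrac98\,\phi(v)=\tfrac9{16}\,\phi(v). \tag{4}$$

Every $u\in Y_v\setminus X$ entered after $v$. Since shares only decrease as the set grows, $u$ was already eligible when $v$ was chosen. Therefore $\phi(u)\le\phi(v)$.

The function $\phi-\phi'$ is harmonic off $Y_v$, vanishes on $X$, and equals $\phi$ on $Y_v\setminus X\subseteq W$. By (F2),
$$\phi(v)-\phi'(v)=\sum_{u\in Y_v\setminus X}h_u^{Y_v}(v)\,\phi(u)\le(1-e_v)\,\phi(v).$$
Together with (4), this proves the claim.

*A factorization.* Let $\psi\in\mathbb R^D$, extended by zero on $W$, and put $\Delta_v=\mathcal E(h_v^{Y_v})$. The harmonic extensions of $\psi$ from $Y_v\cup\{v\}$ and from $Y_v$ differ by
$$\bigl(\psi(v)-(P\psi)(v)\bigr)\,h_v^{Y_v}.$$
By (F2), this difference is $\mathcal E$-orthogonal to the extension from $Y_v$. The sets $Y_v$ increase one node at a time, starting from $W$, and the last set $Y_v\cup\{v\}$ is $U$. Summing the increments of energy therefore gives
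$$L^U[D]=(I-P)^\top\Delta\,(I-P),\qquad\Delta=\operatorname{diag}(\Delta_v). \tag{5}$$

We draw two consequences, writing $\psi^2$ for the entrywise square. First, $L^U[D]$ has nonnegative row sums. By (5), this means that the vector $\kappa_v=\Delta_v(1-e_v)$ satisfies $P^\top\kappa\le\kappa$. Hence
$$\sum_{v\in D}\Delta_v(1-e_v)\bigl(\psi(v)^2-(P\psi^2)(v)\bigr)\ge0. \tag{6}$$
Second, $L^U(u,u)=\Delta_u+\sum_v\Delta_vP(v,u)^2$, and $P(v,u)\le e_v$. Hence
$$\sum_{u\in D}L^U(u,u)\,\psi(u)^2\le\sum_{v\in D}\Delta_v\bigl(\psi(v)^2+e_v\,(P\psi^2)(v)\bigr). \tag{7}$$

*Comparison with the diagonal.* Fix $v\in D$, and abbreviate
$$a=\psi(v),\qquad b=(P\psi)(v),\qquad w=(P\psi^2)(v),\qquad e=e_v .$$
By the Cauchy–Schwarz inequality, $b^2\le ew$. We claim that
$$25(a-b)^2\ge(a^2+ew)+12(1-e)(a^2-w). \tag{8}$$
If $e=0$, then $b=w=0$ and (8) is clear. Otherwise, the left side minus the right side equals
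$$12(1+e)a^2-50ab+25b^2+(12-13e)w .$$
Since $w\ge b^2/e$ and $12-13e>0$, this is at least
$$12(1+e)\Bigl(a^2+\frac{b^2}{e}\Bigr)-50ab\ \ge\ \Bigl(\frac{24(1+e)}{\sqrt e}-50\Bigr)|ab| .$$
The function $24(1+e)/\sqrt e$ decreases on $(0,1)$ and equals $50$ at $e=9/16$. This proves (8).

Multiply (8) by $\Delta_v$ and sum over $v\in D$. By (5), (6) and (7), we obtain $25\,L^U[D]\succeq\operatorname{diag}L^U[D]$. The lemma now follows from (2). ∎

## Appendix C. Proofs of Theorems 2 and 4

**Proof of Theorem 4.** For a placement $X$, define
$$Q(X):=\sum_{v\in X:\ s^X(v)<1}\bigl(1-s^X(v)\bigr)\,\delta^X(v).$$
The sum is empty when $|X|=1$.

*The certificates.* Apply Lemma 5 with $A=L[V\setminus U]$. By (F3), $J(u,t)=h_t^U(u)\,y_t$. This matrix has the same spectrum as the nonnegative matrix with entries $y_uh_t^U(u)$. The column sums of the latter are the shares $s^U(t)$, which are at most $8/9$ when Step 1 stops. We may thus take $\theta=8/9$. The function
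$$\ell_0(z)=F(U)-\sum_{t\notin U}a_tz_t$$
is a certificate, because $\ell_0(\mathbf 1_T)\le F(U\cup T)\le F(T)$. It satisfies $\ell_0(y)\ge F(U)/9$. If $U=V$, we take $\ell_0=0$.

For $\tau>0$, we have
$$\Bigl(\sqrt{F(X)}+\sqrt{2F(T)}\Bigr)^2\le(1+\tau)F(X)+(2+2/\tau)F(T).$$
By Lemma 6, the function
$$\ell_{X,\tau}(z)=\frac1{2+2/\tau}\Bigl[\sum_{v\in X:\ s^X(v)<1}\bigl(1-z^\top h_v^X\bigr)\,\delta^X(v)-(1+\tau)F(X)\Bigr]$$
is therefore a certificate too. At $z=y$, the sum inside the brackets equals $Q(X)$.

Among $\ell_0$, $\ell_{U,1/2}$ and $\ell_{W,1/10}$, return the one with the largest value at $y$. Call this value $\lambda$. Then
$$F(U)\le9\lambda,\qquad Q(U)\le1.5\,F(U)+6\lambda,\qquad Q(W)\le1.1\,F(W)+22\lambda. \tag{9}$$

*Cost of Step 2.* Every $v\in U\setminus W$ has $s^U(v)\le s^{Y_v}(v)<1/2$. By Lemma 7 and (9),
$$F(W)\le F(U)+50\,Q(U)\le9\lambda+50\cdot19.5\,\lambda=984\,\lambda. \tag{10}$$
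This finishes the proof if $|W|\le k$.

*Cost of Step 3.* Suppose that $m=|W|-k>0$. A node of $W$ had share at least $1/2$ when it was inspected, and later removals can only raise its share. The numbers $2(1-s^W(v))_+$, $v\in W$, therefore lie in $[0,1]$. Their sum is at least $2m$, because the shares add up to $k$. It follows that $|W|\ge2m$ and that
$$\sum_{v\in Z}\delta^W(v)\le2\,Q(W).$$

Let $D$ be the set removed in Step 3, and let $c_{uv}$ be the edge weights of $L^W$. Write $u<v$ if $u$ is assigned to a class before $v$. For $v\in D$, let $b_v$ and $f_v$ be the total weights from $v$ to the earlier and to the later nodes of $Z$. Then $b_v+f_v\le L^W(v,v)$. By construction, the weight from $v$ to the earlier nodes of $D$ is at most $b_v/2$.

Using $2\psi(u)\psi(v)\le\psi(u)^2/\sqrt2+\sqrt2\,\psi(v)^2$ for $u<v$, we get
$$2\sum_{\substack{u,v\in D\\ u<v}}c_{uv}\psi(u)\psi(v)\le\sum_{v\in D}\frac{f_v+b_v}{\sqrt2}\,\psi(v)^2\le\frac1{\sqrt2}\sum_{v\in D}L^W(v,v)\,\psi(v)^2 .$$
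Thus (2) applies with $c=(1-1/\sqrt2)^{-1}<3.5$. By (9) and (10),
$$F(B)\le F(W)+7\,Q(W)\le8.7\,F(W)+154\,\lambda\le9000\,\lambda .$$
All computations consist of rational linear algebra and one linear program, so they take polynomial time. ∎

Theorem 2 follows from Theorem 4 and the next lemma, with $r=k$.

**Lemma 11 (Round-or-cut).** *Suppose that a polynomial-time procedure maps each rational $y\in\mathcal Y_r$ to a placement $B$ and a certificate $\ell$ with $F(B)\le C\ell(y)$. Then one can find in polynomial time an output $B$ of this procedure with $F(B)\le CF_r^*$.*

*Proof.* We use [14, Theorem 6.4.1]. It provides a deterministic oracle-polynomial algorithm that decides whether a rational polyhedron is empty, given a bound on its facet complexity and a strong separation oracle.

Run this algorithm, up to its time bound, with a complexity bound that is valid for every single point of $\{0,1\}^V$ and for the empty set. Answer a query $y$ as follows.

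* If $y\notin\mathcal Y_r$, return a violated constraint of $\mathcal Y_r$.
* Otherwise, run the procedure, record $B$, and return the gradient of $\ell$. If this gradient is zero, stop. In that case $\ell$ is constant, so $F(B)\le CF_r^*$.

At the end, output the best recorded placement.

Let $T^*$ be an optimal placement of size $r$, and suppose that no recorded $B$ satisfies $F(B)\le CF_r^*$. Then every certificate that was used satisfies $\ell(y)>F_r^*\ge\ell(\mathbf 1_{T^*})$. All answers are therefore valid for the polyhedron $\{\mathbf 1_{T^*}\}$. They are also valid for the empty polyhedron. The algorithm would thus reach the same verdict for both, a contradiction. ∎

## Appendix D. Proof of Theorem 8

By Lemma 11, it suffices to round a rational $y\in\mathcal Y_r$ with $C=k/(k-r)$. Let $U$ consist of one arbitrary node together with all nodes $v$ such that $y_v\ge r/(k+1)$. Put $S=V\setminus U$. If $S$ is empty, then $|U|\le k+2$, and we return $B=U$ and $\ell=0$.

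*Reweighting.* For $x\in\mathbb R_+^S$, put
$$X=\operatorname{diag}(x),\qquad A=L[S]+X,\qquad\Gamma=A^{-1},\qquad\rho_v=x_v\,\Gamma(v,v).$$
We first find $x$ such that
$$\frac kr\,y_v\le\rho_v\le\frac{k+1}r\,y_v\qquad\text{for all }v\in S. \tag{11}$$

Start from $x_v=y_v/K_U(v,v)$, for which $\rho_v\le y_v$. Whenever the lower bound in (11) fails at some $v$, multiply $x_v$ by $1+1/k$. This decreases $\Gamma$ in the semidefinite order. Hence $\rho_v$ grows by a factor of at most $1+1/k$, and no other $\rho_u$ grows. The upper bounds in (11) are thus preserved.

Moreover, $\rho_v\ge x_v/(x_v+L(v,v))$ and $ky_v/r<k/(k+1)$. So $v$ is updated only while $0<x_v<kL(v,v)$, and the process ends after polynomially many updates.

*The certificate.* We have $A\mathbf 1\ge x$ and $\Gamma\ge0$, so $\Gamma x\le\mathbf 1$. By (11), $J(u,t)\le\frac rk\,\Gamma(u,t)\,x_t$. The row sums of $J$ are therefore at most $r/k$, and Lemma 5 applies with $\theta=r/k$. Put
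$$\ell(z)=\operatorname{tr}(M\Gamma)-\sum_{t\in S}a_tz_t .$$
Since $A\succeq L[S]$, we have $\ell(\mathbf 1_T)\le\operatorname{tr}(M\Gamma_{T\cap S})\le F(U\cup T)\le F(T)$. Thus $\ell$ is a certificate, and $\operatorname{tr}(M\Gamma)\le C\ell(y)$.

*Selecting the nodes.* Put $j=k+3-|U|$. The definition of $U$ and (11) give $|U|+\sum_v\rho_v\le k+2$, so $\sum_v\rho_v\le j-1$. It remains to find $T\subseteq S$ with $|T|\le j$ and $F(U\cup T)\le\operatorname{tr}(M\Gamma)$.

If the support of $x$ has at most $j$ nodes, take it as $T$. Then $K_{U\cup T}=\Gamma_T\preceq\Gamma$.

Otherwise, give each $T\subseteq S$ the weight $w(T)=\det L[S\setminus T]\,\prod_{v\in T}x_v$. We use the identities behind volume sampling (compare [15, 20]):
$$\det(L[S]+zX)=\sum_{T\subseteq S}z^{|T|}w(T),\qquad\operatorname{adj}(L[S]+zX)=\sum_{T\subseteq S}z^{|T|}w(T)\,K_{U\cup T}[S]. \tag{12}$$
The first is the expansion in principal minors. The second is its derivative with respect to the entries of $L[S]$.

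Diagonalize $A^{-1/2}XA^{-1/2}=\sum_iq_i\,\xi_i\xi_i^\top$ in an orthonormal basis. Then $q_i\in[0,1)$ and $\sum_iq_i=\sum_v\rho_v\le j-1$. Let $N$ be a sum of independent Bernoulli variables with means $q_i$, and let $N_i$ be the same sum without its $i$-th term. Since
$$L[S]+zX=A^{1/2}\Bigl(\sum_i(1-q_i+zq_i)\,\xi_i\xi_i^\top\Bigr)A^{1/2},$$
we can compare the coefficients of $z^j$ in (12). The $w$-weighted average of $K_{U\cup T}[S]$ over the sets $T$ of size $j$ is then
$$A^{-1/2}\Bigl(\sum_i\frac{\mathbb P(N_i=j)}{\mathbb P(N=j)}\,\xi_i\xi_i^\top\Bigr)A^{-1/2}. \tag{13}$$

By Darroch's theorem [9], a sum of independent Bernoulli variables is unimodal, and its modes differ from its mean by less than 1. As $\mathbb E N_i\le j-1$, it follows that $\mathbb P(N_i=j-1)\ge\mathbb P(N_i=j)$. Consequently
$$\mathbb P(N=j)=(1-q_i)\,\mathbb P(N_i=j)+q_i\,\mathbb P(N_i=j-1)\ge\mathbb P(N_i=j).$$
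The matrix (13) is thus $\preceq\Gamma$, and the weighted average of $F(U\cup T)$ is at most $\operatorname{tr}(M\Gamma)$.

This average can be computed from the coefficients of the polynomials in (12). The same is true after conditioning on $v\notin T$, which sets $x_v=0$, or on $v\in T$, which moves $v$ into $U$ and lowers $j$ by one. Decide the nodes one at a time, always following a branch of positive weight whose average is no larger. This yields the required set $T$ in polynomial time, and we return $B=U\cup T$. ∎
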